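\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbf{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\comp}{\sigma^{\mathsf{comp}}}

\title{Can Users Outwait the Miner?\\
A Sharp Threshold for Off-Chain Influence in EIP-1559\\ in the Patient Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, Thomas, and Weinberg showed that under EIP-1559, a miner profits by threatening to censor users who do not pay her off-chain. Their model has one block. On a real chain, a threatened user can wait for the next miner, and the base fee reacts to block sizes. We ask when these two forces defeat the attack.

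We study a continuum of strategic users who arrive at a constant rate, have bounded regular values and a common level of patience, and may use many identities. Each block has a new miner, who may fabricate transactions and run any anonymous one-block mechanism off-chain, including independent lotteries. The base fee follows the exponential form of EIP-1559 with a low floor. Our results concern long-run averages in $\varepsilon$-equilibria, as users become patient and $\varepsilon\to0$.

In this model, \emph{all such equilibria are competitive if and only if the elasticity of demand at the market-clearing price is at least $1/2$.} In a competitive outcome, the allocation is efficient, users pay the market-clearing price, and miners earn only ordinary tips. Below the threshold, miners who each build a single block can sustain a cartel.

We also show that if blocks may be at least twice the target size, as in Ethereum, then every cartel must burn money on padding its blocks. No factor smaller than two gives this guarantee for all regular demand. Finally, patience alone is not enough: with a fixed base fee, a cartel exists for every demand curve in the model.
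\end{abstract}

\section{Introduction}\label{sec:intro}

A transaction fee mechanism (TFM) determines who gets into a block and what they pay. Ethereum's TFM, EIP-1559, burns a \emph{base fee} for each included transaction. A block may be up to twice a target size. The base fee rises after blocks above the target and falls after blocks below it.

Ganesh, Thomas, and Weinberg \cite{GTW24} found a simple attack on this design: the miner demands a side payment and censors whoever refuses. They call a TFM \emph{off-chain influence proof} if no off-chain mechanism raises the miner's revenue. They prove that no nontrivial TFM combines this property with on-chain simplicity and strong collusion proofness. The auction they recommend avoids the attack by giving the miner her monopoly revenue on-chain.

There is an obvious objection. A miner's monopoly lasts for one block, so a patient user can ignore her and wait. But this assumes that later miners do not make the same demand. Consider the following convention. Every miner charges the same surcharge, and if one undercuts it, all later miners compete. A miner who builds only one block does not care about later profits. Her customers, however, care about later prices. When she undercuts, they expect a price war and prefer to wait for it. Thus the patience of users can itself enforce a cartel. We show that if the base fee is fixed, this happens for every demand curve in our model.

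In this paper, we determine when the adaptive base fee rules out such behavior, along with every other way of sustaining a markup in equilibrium.

\paragraph{The setting.}
A continuum of users arrives in each slot, with values from a fixed, bounded, regular distribution. An unserved user stays for another slot with probability $\delta$. Users are forward-looking and can create identities freely. Each slot has a new miner, who commits to an anonymous mechanism for that slot. She may also \emph{pad} her block with transactions that serve nobody. Strategies may depend on past allocations and on public randomness. We use the exponential update rule, with a floor well below the price $p$ at which demand equals the target.

We consider $\varepsilon$-equilibria, in which users optimize exactly and each miner optimizes up to $\varepsilon$. All results concern long-run averages as $\delta\to1$ and $\varepsilon\to0$. We call the outcome \emph{competitive} if users fare as they would under a posted price $p$, and miners earn the tips that compliant miners would collect at that price.

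\paragraph{A sharp threshold.}
Let $\xi$ be the elasticity of demand at $p$, and let $c>1$ be the ratio of the maximum block size to the target. In the setting above, Theorem~\ref{thm:main} shows the following.
\begin{itemize}
\item If $\xi\ge1/2$, then every equilibrium is competitive, for every $c$.
\item If $\xi<1/2$, then there is a cartel equilibrium with a constant markup, for every $c$.
\item If $c\ge2$, then every equilibrium without padding is competitive, whatever $\xi$ is. For each $c<2$, this fails for some linear demand curve.
\end{itemize}
For comparison, suppose users cannot wait. If $\xi\le1$, the attack of \cite{GTW24} drives the base fee to its floor. If $\xi>1$, it gives miners a $1/\xi$ share of fees in steady state. In a competitive outcome with Ethereum's step size, the miners' share is below $12\%$. So for elasticities between $1/2$ and $1$, patience turns nearly complete capture of the fees into competition, in every equilibrium.

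\paragraph{Why the update rule matters.}
The update rule caps the long-run supply of block space at the target, while letting any one miner exceed it. Later miners therefore cannot flood the market to punish a deviator. They might instead try to ration cheap block space by lottery, but users with many identities would overwhelm such a lottery. This gives a lower bound on the price a deviator can charge, whatever her successors do (Lemma~\ref{lem:nowar}).

\paragraph{Where the constants come from.}
Suppose a cartel raises the price from $p$ to $p+\Delta$. To first order, its revenue per block is $p+(1-\xi)\Delta$. After a deviation, the backlog of excluded users drains at the target rate, and the deviator can charge their average value, about $p+\Delta/2$. The cartel removes this temptation by padding blocks until the base fee reaches that price. What remains for each miner is $(1/2-\xi)\Delta$. Without padding, the base fee collapses. A deviator then sells $c$ units, at a price which for regular demand is at least half of the cartel's revenue.

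This calculation covers only stationary cartels. The main work is to rule out all other equilibria, including cycles, random price wars, and price discrimination. We do so by weighting each miner's incentive constraint by the amount of capacity being withheld around her slot, and then evaluating both sides with conservation laws for the mempool.

\paragraph{Results and Paper Structure.}
After preliminaries on demand curves in Section~\ref{sec:prelims}, the paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:model} gives the dynamic model.
\item Section~\ref{sec:defs} defines competitive outcomes and states the main theorem.
\item Section~\ref{sec:dev} bounds the price available to a deviating miner.
\item Section~\ref{sec:pos} proves the results about all equilibria.
\item Section~\ref{sec:neg} constructs equilibria, and shows that both constants are tight.
\end{itemize}

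\subsection{Related work}

\paragraph{Transaction Fee Mechanism Design.}
The standard incentive requirements for TFMs are due to Roughgarden \cite{Rou20} and Chung and Shi \cite{CS23}. Off-chain influence was introduced in \cite{GTW24}. The follow-up \cite{GTW25} characterizes influence proof TFMs, and shows that prior-independent ones that are simple for the miner need both cryptography and miner advice. These results are exact and concern a single block. Ours are asymptotic and dynamic, so there is no conflict with them. Huberman, Leshno, and Moallemi \cite{HLM21} argue that free entry of miners protects Bitcoin users from monopoly pricing. Azouvi et al.\ \cite{AGHH23} study manipulation of the base fee by miners who expect to build later blocks.

\paragraph{Patient Users.}
The closest work is Nisan's model of serial monopoly \cite{Nis23}, in which successive myopic leaders set prices for a persistent mempool. He finds fluctuating prices under truthful bidding, and an equilibrium at the market price when fully patient users shade their bids. Penna and Schneider \cite{PS24} add the survival probability $\delta$, which we adopt. Neither paper has a base fee or miners who commit to off-chain mechanisms.

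Babaioff and Nisan \cite{BN25} prove that EIP-1559 is nearly efficient for patient bidders, under mild resource augmentation and adversarial arrivals. They take bids as given, assume that miners include a maximal set of eligible transactions, and leave strategic analysis open. We use their form of the update rule, and the fact, formalized there, that it bounds average block size. The factor two also appears in their work, for the unrelated purpose of packing large transactions.

\paragraph{Broader Literatures.}
The idea that buyers' patience destroys market power is due to Coase \cite{Coa72}. The idea that buyers' anticipation of a price war can sustain high prices is due to Gul \cite{Gul87} and Ausubel and Deneckere \cite{AD89}; Sobel \cite{Sob91} treats arriving buyers. Our cartels use this device with one-shot sellers. That lotteries are vulnerable to repeated purchase is known from buy-many mechanisms \cite{CTT19} and Sybil-proof mechanisms \cite{PMSM24}. Lemma~\ref{lem:sybil} is a quantitative form of that idea.

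\section{Preliminaries}\label{sec:prelims}

We measure users in units of the target block size. The users arriving in one slot have values in $[0,h]$ with a continuous, strictly positive density $f$. The \emph{demand curve} is $D(v)=\int_v^h f$, and we assume $D(0)>1$. The \emph{market-clearing price} $p$ solves $D(p)=1$. The \emph{elasticity} at $p$ is $\xi=pf(p)$. We write
\[ d(v)=(1-D(v))^+ . \]

We assume throughout that demand is \emph{regular} \cite{Mye81}: the virtual value $\phi(v)=v-D(v)/f(v)$ is nondecreasing. It is well known that this makes $1/D$ convex on $[0,h)$ (see \cite{Ewe13}).\footnote{The revenue curve $R(q)=qD^{-1}(q)$ has derivative $\phi(D^{-1}(q))$, so it is concave. Hence $zR(1/z)=D^{-1}(1/z)$ is concave and increasing in $z$, and its inverse $1/D$ is convex.}

For a price $k\in[p,h]$, put $Q=D(k)$ and $A=1-Q$, and define
\begin{equation}\label{eq:static}
\Lambda=\frac{AQ(k-p)}2,\qquad
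G=\int_p^k\big(D(v)-Q\big)\,dv,\qquad
\Gamma=\int_p^k\frac{(D(v)-Q)^2\,(1-D(v))}{D(v)}\,dv .
\end{equation}
Note that $\Gamma$ is nondecreasing in $k$, and positive for $k>p$. Our proofs use regularity only through the next lemma.

\begin{lemma}\label{lem:regular}
For every $k\in[p,h]$,
\[ \Lambda\le\frac{pA^2}{2\xi}\qquad\text{and}\qquad \int_p^k(D(v)-Q)^2\,dv\le G-\Lambda-\Gamma . \]
In particular, $\Lambda\le G$.
\end{lemma}
\begin{proof}
By continuity we may take $p<k<h$. The tangent to $1/D$ at $p$ gives $1/Q-1\ge f(p)(k-p)$. That is, $Q(k-p)\le pA/\xi$, which is the first claim. Next, $1-Q/D(v)$ is concave, and equals $A$ at $p$ and $0$ at $k$. So $\int_p^kQ(1-Q/D)\ge\Lambda$. The second claim follows by integrating the identity
\[ (D-Q)^2=(D-Q)-Q\Big(1-\frac QD\Big)-\frac{(D-Q)^2(1-D)}D .\qedhere \]
\end{proof}

\section{Model of EIP-1559 with Patient Users}\label{sec:model}

\subsection{Formal Model}

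\paragraph{The protocol.}
Slots are indexed by $t=1,2,\dots$. The protocol has a maximum block size $c>1$, a step size $\eta>0$, and a floor $\beta>0$. A block of size $q_t\le c$ burns $b_tq_t$, and the base fee is updated by
\[ b_{t+1}=\max\big\{\beta,\ b_t\,e^{\eta(q_t-1)}\big\}. \]
Ethereum has $c=2$ and $\eta=1/8$, and uses the linear approximation of this rule for gas. We assume that the floor is low:
\begin{equation}\label{eq:floor}
\beta e^{\eta}\le(1-1/c)\,p .
\end{equation}

\paragraph{Users.}
A user with value $v$ gets $v$ if he is served, minus all payments he makes. If he is not served in a slot, he stays with probability $\delta$ and leaves with probability $\lambda=1-\delta$. Write the density of users left unserved at the end of slot $t$ as $r_tf/\lambda$. The \emph{pool} $\mu_t$ facing miner $t$ then has density $(1+\delta r_{t-1}/\lambda)f$. The chain starts from its honest steady state: $b_1=p$ and $r_0=\one_{[0,p)}$.

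\paragraph{Miners.}
Each slot has a new miner, who cares only about her profit in that slot. She chooses a \emph{plan} $(x_t,y_t,q_t)$. A user who reports $v$ is served with probability $x_t(v)$ and pays $y_t(v)\in[0,h]$ in expectation, counting both on-chain and off-chain payments. Let
\[ S_t=\int x_t\,d\mu_t,\qquad R_t=\int y_t\,d\mu_t,\qquad \Pi_t=R_t-b_tq_t \]
be the mass of users served, their total payment, and the miner's profit. We require $S_t\le q_t\le c$. The difference $q_t-S_t$ is \emph{padding}. It consists of fabricated or duplicate transactions.

\paragraph{Strategies.}
Each slot begins with a public random signal. A \emph{history} records past signals, allocations $x_s$, block sizes $q_s$, and any public announcements by miners. It does not record the payments actually made. A \emph{profile} $\sigma$ measurably assigns a plan to every history and current signal.

Take any history through slot $t$, and let play follow $\sigma$ afterwards. Write $\E_s$ for expectation given the history through slot $s$. For $s>t$, the utility of a user present in slot $s$ is the unique bounded solution of
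\begin{equation}\label{eq:U}
U_s(v)=x_s(v)\,v-y_s(v)+(1-x_s(v))\,\delta\,\E_sU_{s+1}(v).
\end{equation}
A user's \emph{willingness to pay} in slot $t$, and his \emph{surplus} from that slot's plan, are
\[ w_t(v)=v-\delta\,\E_tU_{t+1}(v),\qquad g_t(v)=x_t(v)w_t(v)-y_t(v). \]
The function $w_t$ depends on what miner $t$ does, because users foresee how later miners will react.

\begin{definition}[Equilibrium]\label{def:eq}
A plan for slot $t$ is \emph{incentive compatible} if for every value $v$ and every list of $m\ge0$ reports $u_1,\dots,u_m$,
\begin{equation}\label{eq:IC}
g_t(v)\ \ge\ w_t(v)\Big(1-\prod_{i=1}^m\big(1-x_t(u_i)\big)\Big)-\sum_{i=1}^my_t(u_i).
\end{equation}
A profile is \emph{admissible} if it always prescribes an incentive compatible plan. It is an \emph{$\varepsilon$-equilibrium} if, in addition, after every history and signal, no incentive compatible plan earns over $\varepsilon$ more than the prescribed one.
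\end{definition}

\begin{remark}[Plans and off-chain mechanisms]
As in \cite{GTW24}, the miner commits to a mechanism and selects the users' equilibrium, while users may abstain or send several messages. Consider any mechanism for one slot in which all messages are available to all users, and lotteries are independent across messages. A user can run the strategies of types $u_1,\dots,u_m$ under separate identities, so every user equilibrium satisfies \eqref{eq:IC}. Expected payments cannot be negative, since users would collect them without limit, and cannot exceed $h$, since users would abstain. Plans therefore cover all such mechanisms. They do not cover contracts that span slots, or mechanisms that verify how long a user has waited.
\end{remark}

\subsection{Backlog and Base Fee Accounting}

Let $M_t(v)=\mu_t([v,h])$ and $S_t(v)=\int_v^hx_t\,d\mu_t$. The scaled \emph{backlog} above $v$ is $n_t(v)=\int_v^hr_tf\le D(v)$. By definition,
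\begin{equation}\label{eq:pool}
r_t=(1-x_t)(\lambda+\delta r_{t-1}),\qquad n_t(v)=\delta n_{t-1}(v)+\lambda\big(D(v)-S_t(v)\big).
\end{equation}
In particular $|n_t-n_{t-1}|\le C\lambda$, where $C=2(c+D(0))$.

Put $\ell_t=\eta^{-1}\ln(b_t/\beta)\ge0$. The update rule reads
\begin{equation}\label{eq:ell}
q_t+\rho_t=1+\ell_{t+1}-\ell_t,\qquad\text{where }\rho_t=(1-q_t-\ell_t)^+ .
\end{equation}
Here $\rho_t$ is the capacity lost because the base fee hits its floor. Summation by parts shows that for $s>t$,
\begin{equation}\label{eq:abel}
\sum_{i=t+1}^s\delta^{s-i}(\ell_{i+1}-\ell_i)=\ell_{s+1}-\big(\text{a weighted average of }\ell_{t+1},\dots,\ell_s\big).
\end{equation}
Since $S_i(v)\le q_i$, equations \eqref{eq:pool}--\eqref{eq:abel} give, along every history,
\begin{equation}\label{eq:drain}
n_s(v)\ge\delta^{s-t}n_t(v)+(1-\delta^{s-t})(D(v)-1)-\lambda\ell_{s+1}.
\end{equation}
Taking $t=0$, where $n_0=(D-1)^+$, we obtain
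\begin{equation}\label{eq:thick}
n_s(v)\ge D(v)-1-\lambda\ell_{s+1}.
\end{equation}

Call an admissible profile \emph{stable} if it prescribes $q_t\le1$ whenever $b_t\ge2h$. Every $\varepsilon$-equilibrium with $\varepsilon\le h$ is stable. Indeed, $R_t\le hq_t$ (see Lemma~\ref{lem:env}), so such a miner earns at most $-hq_t$, while an empty block earns zero. Let
\[ B=\eta^{-1}\ln(2h/\beta)+2c . \]
A stable profile has $\ell_{s+1}\le\max\{\ell_s,B-c\}$, so $\ell_t\le B-c$ on its path. Moreover, if $\ell_t\le B-c$ and miner $t$ plays \emph{any} plan, then $\ell_s\le B$ for all $s>t$.

\section{Influence Proofness in the Patient Limit}\label{sec:defs}

Fix the demand curve and the protocol. A \emph{patient sequence} is a sequence of tuples $(\lambda,\varepsilon,\sigma,T)$, where $\sigma$ is an $\varepsilon$-equilibrium for departure rate $\lambda$ and $T$ is a horizon, such that
\[ \lambda\to0,\qquad\varepsilon\to0,\qquad\lambda T\to\infty . \]
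The last condition says that the horizon spans many user lifetimes. We write $\av{z_t}=\frac1T\sum_{t=1}^T\E[z_t]$ for averages on the equilibrium path.

\begin{definition}[Competitive outcomes]\label{def:comp}
A patient sequence is \emph{competitive} if:
\begin{enumerate}
\item Users face the price $p$: $\av{\sup_v|U_t(v)-(v-p)^+|}\to0$ and $\av{R_t}\to p$.
\item The allocation is efficient: $\av{\int vx_t(v)\,d\mu_t(v)}\to\int_p^hvf(v)\,dv$.
\item Miners earn only ordinary tips: $\av{|\Pi_t-c(p-b_t)^+|}\to0$ and $\limsup\av{\Pi_t}\le(1-e^{-\eta})p$.
\end{enumerate}
The protocol is \emph{off-chain influence proof in the patient limit} if every patient sequence is competitive.
\end{definition}

The benchmark $c(p-b_t)^+$ is what a compliant miner collects when a full block of users bid $p$. It can be positive because the base fee moves in steps. This notion is weaker than that of \cite{GTW24} in being asymptotic. It is stronger in that it constrains all equilibria, and does not concede monopoly revenue to the miner.

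Say that \emph{a cartel exists} if there are constants $k>p$ and $\gamma_0>0$, and a function $\varepsilon(\lambda)\to0$, with the following property. For all small $\lambda$, there is an $\varepsilon(\lambda)$-equilibrium on whose path every miner serves exactly the users with $v\ge k$, charges them $k$, and earns at least $c(p-b_t)^++\gamma_0$.

\begin{theorem}\label{thm:main}
Fix a regular demand curve as in Section~\ref{sec:prelims}, and a protocol satisfying \eqref{eq:floor}. Competitive patient sequences exist. Moreover:
\begin{enumerate}
\item[(a)] If $\xi\ge1/2$, every patient sequence is competitive.
\item[(b)] If $\xi<1/2$, a cartel exists.
\item[(c)] If $c\ge2$, every patient sequence with $\av{q_t-S_t}\to0$ is competitive.
\end{enumerate}
In particular, the protocol is off-chain influence proof in the patient limit if and only if $\xi\ge1/2$. The constant in (c) is optimal:
\begin{enumerate}
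\item[(d)] For each $c\in(1,2)$ there is a linear demand curve for which, for all $\eta,\beta$ satisfying \eqref{eq:floor}, a cartel exists that never pads.
\end{enumerate}
\end{theorem}

\section{Evaluating a Miner's Deviation}\label{sec:dev}

In this section, $o(1)$ denotes a quantity that vanishes as $\lambda\to0$, uniformly over profiles and histories.

\subsection{Willingness to Pay}

Let $Y_t(v)$ be the probability that a user of value $v$, who is unserved at the end of slot $t$, is never served. Then $Y_t\in[\lambda,1]$, and whenever slot $t$ follows the profile,
\begin{equation}\label{eq:Y}
Y_{t-1}=\lambda+\delta\,\E_{t-1}\big[(1-x_t)Y_t\big].
\end{equation}
Let $P_t=w_t(h)$ be the highest willingness to pay.

\begin{lemma}\label{lem:env}
Fix an admissible profile and any history through slot $t$. Then $Y_t$ is nonincreasing and $w_t(v)=\int_0^vY_t$. If the plan in slot $t$ is incentive compatible, then $x_t$ is nondecreasing, $g_t(v)=\int_0^vx_tY_t$, and $R_t\le S_tP_t\le hq_t$.
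\end{lemma}
\begin{proof}
For $s>t$, let $X_s(u)$ be the probability that a user of value $u$ who is present in slot $s$ is eventually served. By \eqref{eq:U} and \eqref{eq:IC} with the single report $u$,
\[ U_s(v)-U_s(u)\ge x_s(u)(v-u)+(1-x_s(u))\,\delta\,\E_s[U_{s+1}(v)-U_{s+1}(u)]. \]
Iterating gives $U_s(v)-U_s(u)\ge(v-u)X_s(u)$ for all $u,v$. So $U_s$ is convex with subgradient $X_s$. Abstention gives $U_s\ge\delta\E_sU_{s+1}$, and hence $U_s\ge0$. Payments are nonnegative, so $U_s(0)=0$. Since $Y_t=1-\delta\E_tX_{t+1}$, the first claim follows. The second is Myerson's payment identity \cite{Mye81}, applied to the strictly increasing values $w_t(v)$, together with $y_t\le x_tw_t$.
\end{proof}

Monotonicity of $x_t$ gives a bound that we use repeatedly:
\begin{equation}\label{eq:cap}
x_t(v)M_t(v)\le S_t(v)\le c .
\end{equation}

Next, we show that multiple identities prevent a miner from offering cheap lotteries.

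\begin{lemma}\label{lem:sybil}
Under an admissible profile, every incentive compatible plan satisfies, for all $v$,
\[ g_t(v)\le h\,x_t(v)^2\qquad\text{and}\qquad x_t(v)P_t-y_t(v)\le x_t(v)\sqrt{2h\,g_t(h)} . \]
\end{lemma}
\begin{proof}
Write $x,y,w$ for the values at $v$. Reporting $v$ twice is unprofitable, so $(2x-x^2)w-2y\le xw-y$. This gives $g_t(v)\le x^2w\le hx^2$.

For the second bound, we may assume that $x>0$ and $\gamma=P_t-y/x>0$. Let type $h$ report $v$ under $m=\lceil\gamma/(P_tx)\rceil$ identities. Since $1-(1-x)^m\ge mx-\binom m2x^2$,
\[ g_t(h)\ge mx\Big(\gamma-\frac{P_t(m-1)x}2\Big)\ge\frac{\gamma}{P_t}\cdot\frac\gamma2\ge\frac{\gamma^2}{2h}.\qedhere \]
\end{proof}

\subsection{The Update Rule Limits Price Wars}

The next lemma bounds willingness to pay from below in terms of the backlog alone. Beyond stability, it assumes nothing about the motives of later miners.

\begin{lemma}\label{lem:nowar}
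Fix a stable profile, a history with $\ell_t\le B-c$, and any allocation and block size in slot $t$. Let $\zeta=\lambda^{1/3}+\lambda B$. For every $v$, with the convention $0/0=0$,
\[ w_t(v)\ge\int_0^v\frac{(n_t(u)-\zeta)^+}{n_t(u)+d(u)}\,du-hc^2\lambda^{1/3}. \]
\end{lemma}
\begin{proof}
For $j\ge0$, let $\kappa_j$ be the largest $u\in[0,v]$ with
\begin{equation}\label{eq:kappa}
\delta^jn_t(u)-(1-\delta^j)d(u)\ge\zeta,
\end{equation}
or $0$ if there is none. The left side is continuous in $u$ and nonincreasing in both $u$ and $j$. So $v\ge\kappa_0\ge\kappa_1\ge\cdots$.

Let $j\ge1$ and $s=t+j$. If $\kappa_j>0$, then \eqref{eq:drain} gives $n_s(\kappa_j)\ge\lambda^{1/3}$, and so $M_s(\kappa_j)\ge\lambda^{-2/3}$. By \eqref{eq:cap} and Lemma~\ref{lem:sybil},
\[ g_s(\kappa_j)\le hc^2\lambda^{4/3}. \]
This also holds if $\kappa_j=0$, since $g_s(0)=0$.

By \eqref{eq:U}, we have $w_{s-1}(u)=\lambda u+\delta\E_{s-1}[w_s(u)-g_s(u)]$. The function $w_s-g_s$ is nondecreasing by Lemma~\ref{lem:env}. Therefore
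\[ w_{s-1}(\kappa_{j-1})\ge\lambda\kappa_{j-1}+\delta\,\E_{s-1}w_s(\kappa_j)-hc^2\lambda^{4/3}. \]
Iterating,
\[ w_t(v)+hc^2\lambda^{1/3}\ \ge\ \lambda\sum_{j\ge0}\delta^j\kappa_j\ =\ \int_0^v\lambda\sum_{j\ge0}\delta^j\,\one[\kappa_j\ge u]\,du . \]
Fix $u>0$ with $n_t(u)>\zeta$, and let $J$ be the first $j$ at which \eqref{eq:kappa} fails. Then $\delta^J<(d(u)+\zeta)/(n_t(u)+d(u))$. The integrand equals $1-\delta^J$, which gives the claim.
\end{proof}

Define
\begin{equation}\label{eq:pi}
\theta_t(v)=\frac{n_{t-1}(v)}{n_{t-1}(v)+d(v)}\quad(v>p),\qquad\qquad \pi_t=p+\int_p^h\theta_t(v)\,dv .
\end{equation}
We call $\pi_t\in[p,h]$ the \emph{war price}. The \emph{full-block auction} is the plan that serves the mass $c$ of users with the highest values, and charges each of them $w_t(k_t)$, where $k_t$ is the lowest value served. It is a posted price, so it is incentive compatible.

\begin{corollary}\label{cor:dev}
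Fix a stable profile and a history with $\ell_t\le B-c$. Under any plan, $w_t(p)\ge p-o(1)$. For small $\lambda$, the full-block auction is feasible, and its price is at least $\pi_t-o(1)$.
\end{corollary}
\begin{proof}
The integrand in Lemma~\ref{lem:nowar} lies in $[0,1]$. For each $u<p$, it tends to $1$ by \eqref{eq:thick}. For each $u>p$, it is at least $\theta_t(u)-(\zeta+C\lambda)/d(u)$. Both bounds are uniform over histories, so dominated convergence gives the claim about $w_t(p)$.

By \eqref{eq:thick}, the pool has mass of order $1/\lambda$, so the auction is feasible. After the auction, $n_t$ vanishes above $k_t$. The integral up to $k_t$ therefore equals the integral up to $h$, which is at least $\pi_t-o(1)$.
\end{proof}

\section{When Every Equilibrium Is Competitive}\label{sec:pos}

Fix a patient sequence. In this section, all quantities are on the equilibrium path, and $o(1)$ is taken along the sequence. We first record what the miners' incentives require of the path. We then compute long-run averages of both sides of that requirement, and compare them using regularity.

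\subsection{The Miners' Incentive Constraints}

By Corollary~\ref{cor:dev}, and since an empty block is always available,
\begin{equation}\label{eq:guarantee}
\Pi_t\ge c(\pi_t-b_t)^+-o(1)\qquad\text{uniformly in $t$.}
\end{equation}

\begin{lemma}\label{lem:constraint}
Uniformly in $t$, we have $S_tP_t\ge(q_t+\rho_t)\pi_t-o(1)$. If $\rho_t>0$, then also $S_tP_t\ge\pi_t+(c-1)(\pi_t-p)-o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:env} and \eqref{eq:guarantee}, $S_tP_t\ge b_tq_t+c(\pi_t-b_t)^+-o(1)$. Since $q_t\le c$, this is at least $q_t\pi_t-o(1)$, which settles the case $\rho_t=0$. If $\rho_t>0$, then $\ell_t<1$, so $cb_t\le(c-1)p$ by \eqref{eq:floor}. This gives the second claim. The first follows because $q_t+\rho_t\le1$ in this case.
\end{proof}

\subsection{Conservation Laws for the Mempool}

We begin by showing that lotteries and price discrimination are negligible on average. Define
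\[ L_t(v)=S_t-S_t(v)+x_t(v)M_t(v)\ge0 . \]

\begin{lemma}\label{lem:oneprice}
We have $\av{g_t(h)}=o(1)$ and $\int_0^h\av{L_t(v)Y_t(v)}dv=\av{S_tP_t-R_t}=o(1)$.
\end{lemma}
\begin{proof}
Since $g_t(h)=U_t(h)-\delta\E_tU_{t+1}(h)$, we have $\av{g_t(h)}\le\lambda h+h/T$. By Lemma~\ref{lem:env} and Fubini's theorem,
\[ S_tP_t-R_t=\int x_t\,(P_t-w_t)\,d\mu_t+\int g_t\,d\mu_t=\int_0^hL_tY_t\,dv . \]
By Lemma~\ref{lem:sybil}, the left side is at most $c\sqrt{2h\,g_t(h)}$. Now apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:nY}
For all $t$ and $v$, we have $n_t(v)\le CY_t(v)$.
\end{lemma}
\begin{proof}
By \eqref{eq:pool}, $\delta n_{t-1}\le n_t+\lambda c$. By \eqref{eq:cap}, $x_t\delta n_{t-1}\le\lambda x_tM_t\le\lambda c$. Together these give $\delta n_{t-1}\le(1-x_t)n_t+2\lambda c$. Hence
\[ n_{t-1}\le\delta^2n_{t-1}+2\lambda D(0)\le C\lambda+\delta(1-x_t)n_t . \]
Subtracting $C$ times \eqref{eq:Y} gives $n_{t-1}-CY_{t-1}\le\delta\,\E_{t-1}(n_t-CY_t)^+$. These quantities are bounded and $\delta<1$, so iterating proves the claim.
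\end{proof}

\paragraph{Smoothing.}
Block sizes may oscillate from slot to slot, so we average them locally. Divide time into \emph{epochs} of $W=\lceil\lambda^{-1/4}\rceil$ slots. As $W/T\to0$, we may assume that $W$ divides $T$. Write $\bar a_t$ for the mean of a sequence $a$ over the epoch containing $t$. The rate at which capacity is withheld from users is
\[ \alpha_t=(1-\bar S_t)^+\in[0,1]. \]
By \eqref{eq:ell}, $\bar S_t\le1+B/W$, so $\alpha_t=1-\bar S_t+o(1)$ uniformly.

Call a bounded sequence $z_t$ \emph{slow} if $W\av{|z_{t+1}-z_t|}=o(1)$. Replacing $z_t$ by its value at the start of its epoch shows that
\begin{equation}\label{eq:slow}
\av{a_tz_t}=\av{\bar a_tz_t}+o(1)\qquad\text{whenever $a$ is bounded and $z$ is slow.}
\end{equation}
The sequences $Y_t(v)$, $P_t$, $\theta_t(v)$ and $\pi_t$ are slow. For the first two, \eqref{eq:Y} gives $\E_t[Y_{t+1}-Y_t]\ge-\lambda$. Telescoping $Y_{t+1}^2-Y_t^2$ then gives $\av{(Y_{t+1}-Y_t)^2}\le2\lambda+1/T$, uniformly in $v$. For the last two, $|\theta_{t+1}(v)-\theta_t(v)|\le\min\{1,C\lambda/d(v)\}$, and the integral of this bound over $(p,h)$ is $O(\lambda\ln(1/\lambda))$.

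\paragraph{An equivalent random price.}
The function $v\mapsto\av{Y_t(v)}$ is nonincreasing with values in $[0,1]$. So there is an auxiliary random variable $k\in[p,h]$ with
\[ \Pr[k>v]=\av{Y_t(v)}\qquad\text{for almost all }v\in(p,h). \]
Write $\Ek$ for expectation over $k$, and define $Q,A,\Lambda,G,\Gamma$ from $k$ as in \eqref{eq:static}. For $v\ge p$ we have $A-d(v)=D(v)-Q$, which is positive exactly when $k>v$. The next lemma says that several averages along the path match those of a cartel that draws the price $k$ once and holds it forever.

\begin{lemma}\label{lem:laws}
The following hold, where the errors in (ii) and (iii) are functions of $v$ that tend to $0$ in $L^1(p,h)$.
\begin{enumerate}
\item[(i)] $\av{r_{t-1}(v)}=\av{Y_t(v)}+o(1)$ uniformly on $[0,h]$, and $\av{\alpha_t}=\Ek A+o(1)$.
\item[(ii)] $\av{(\alpha_t-d(v))\,Y_t(v)}=\Ek(A-d(v))^++o(1)$.
\item[(iii)] $\av{\alpha_t\,\theta_t(v)}=\Ek(A-d(v))^++o(1)$.
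\end{enumerate}
\end{lemma}
\begin{proof}
Each part averages an identity and divides by $\lambda$. A bounded telescoping sum then contributes $O(1/(\lambda T))=o(1)$.

(i) By \eqref{eq:pool} and \eqref{eq:Y},
\[ \delta\,\E_{t-1}[r_tY_t-r_{t-1}Y_{t-1}]=\lambda\,(Y_{t-1}-\lambda-\delta r_{t-1}). \]
This gives the first claim. Integrating it against $f$ gives, uniformly for $v\ge p$,
\begin{equation}\label{eq:nbar}
\av{n_{t-1}(v)}=\Ek(A-d(v))^++o(1).
\end{equation}
By Corollary~\ref{cor:dev}, $\int_0^p(1-Y_t)=o(1)$. Hence $\av{n_{t-1}(0)}=D(0)-1+\Ek A+o(1)$. Averaging \eqref{eq:pool} at $v=0$ gives $\av{S_t}=D(0)-\av{n_{t-1}(0)}+o(1)$, and the second claim follows.

(ii) Again by \eqref{eq:pool} and \eqref{eq:Y}, with all functions evaluated at $v$,
\[ \E_{t-1}[n_tY_t-n_{t-1}Y_{t-1}]=\lambda\,\E_{t-1}\Big[\Big(D(v)-S_t(v)+\frac{\delta n_{t-1}}\lambda\,x_t\Big)Y_t-n_{t-1}\Big]. \]
For $v>p$, the factor multiplying $Y_t$ exceeds $1-S_t-d(v)$ by an amount between $0$ and $L_t(v)$. By Lemma~\ref{lem:oneprice}, $\av{(1-S_t-d(v))Y_t(v)}=\av{n_{t-1}(v)}+o(1)$ in $L^1$. Now apply \eqref{eq:slow} and \eqref{eq:nbar}.

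(iii) Fix $v>p$. By \eqref{eq:pool} and \eqref{eq:pi},
\[ \theta_t\cdot(n_t-n_{t-1})=\lambda\big[(1-S_t(v))\,\theta_t-n_{t-1}\big]. \]
Let $\Theta$ be an antiderivative of $n\mapsto n/(n+d(v))$. The left side equals $\Theta(n_t)-\Theta(n_{t-1})+O(\lambda^2/d(v))$. So $\av{(1-S_t(v))\theta_t}=\av{n_{t-1}}+o(1)$ for each $v>p$, and hence in $L^1$ by boundedness.

It remains to replace $S_t(v)$ by $S_t$. Lemma~\ref{lem:nY} gives $\theta_t\le C(Y_t+\lambda)/d(v)$, so
\[ 0\le\av{(S_t-S_t(v))\,\theta_t(v)}\le\min\Big\{c,\ \frac{C\av{L_t(v)Y_t(v)}+Cc\lambda}{d(v)}\Big\}. \]
By Lemma~\ref{lem:oneprice}, this bounded function tends to $0$ in measure, and thus in $L^1$. Again apply \eqref{eq:slow} and \eqref{eq:nbar}.
\end{proof}

We can now compare the miners' revenue with the war price, weighting both by $\alpha_t$.

\begin{proposition}\label{prop:master}
Along every patient sequence,
\begin{align}
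\av{\alpha_t\pi_t}&=\Ek[\,pA+G\,]+o(1),\label{eq:lower}\\
\av{\alpha_t(1-\alpha_t)P_t}&\le\Ek[\,pA+G+\Lambda-pA^2-\Gamma\,]+o(1).\label{eq:upper}
\end{align}
\end{proposition}
\begin{proof}
Equation \eqref{eq:lower} follows from parts (i) and (iii) of Lemma~\ref{lem:laws}, since $\int_p^h(A-d(v))^+dv=G$.

For \eqref{eq:upper}, write $P_t=\int_0^hY_t$ and split the integral at $p$. Consider first $[0,p]$. Since $Y_t\in[0,1]$, part (ii) gives $\av{(\alpha_t-d(v))^+}\ge\Ek(A-d(v))^+-o(1)$. Integrate against $f(v)\,dv$ over $(p,h)$. Under this measure, $d(v)$ is uniform on $(0,1)$, so $\av{\alpha_t^2}\ge\Ek A^2-o(1)$. With part (i), this yields
\[ \int_0^p\av{\alpha_t(1-\alpha_t)Y_t(v)}dv\le p\av{\alpha_t(1-\alpha_t)}\le p\,\Ek[AQ]+o(1). \]

For $v>p$, write $d=d(v)$ and let $\tau(a)=d(1-d)+(1-2d)(a-d)$. Then $\tau(a)=a(1-a)+(a-d)^2$. Since $\tau$ is affine, part (ii) and the definition of $k$ give
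\[ \av{\alpha_t(1-\alpha_t)Y_t(v)}\le\av{\tau(\alpha_t)Y_t(v)}=\Ek\big[\one[k>v]\,\tau(A)\big]+o(1). \]
Here $\tau(A)=AQ+(D(v)-Q)^2$. Adding the two ranges,
\[ \av{\alpha_t(1-\alpha_t)P_t}\le\Ek\Big[AQk+\int_p^k(D(v)-Q)^2dv\Big]+o(1). \]
Finally, use $AQk=2\Lambda+pA-pA^2$ and Lemma~\ref{lem:regular}.
\end{proof}

\subsection{The Markup Vanishes}

\begin{proposition}\label{prop:price}
Suppose that $\xi\ge1/2$, or that $c\ge2$ and $\av{q_t-S_t}\to0$. Then $\av{P_t}\to p$.
\end{proposition}
\begin{proof}
We show that $\Ek\Gamma\to0$ in both cases. Then $k\to p$ in probability, so $\int_p^h\av{Y_t}=\Ek[k-p]\to0$. As $p-o(1)\le w_t(p)\le p$, this proves the claim.

Suppose that $\xi\ge1/2$. Multiply the first inequality of Lemma~\ref{lem:constraint} by $\alpha_t$ and average. The epoch mean of $\alpha_tS_t$ is $\alpha_t(1-\alpha_t)$. By \eqref{eq:ell}, the epoch mean of $\alpha_t(q_t+\rho_t)$ is $\alpha_t+o(1)$. So \eqref{eq:slow} gives
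\[ \av{\alpha_t(1-\alpha_t)P_t}\ge\av{\alpha_t\pi_t}-o(1). \]
By Proposition~\ref{prop:master} and Lemma~\ref{lem:regular},
\[ \Ek\Gamma\le\Ek[\Lambda-pA^2]+o(1)\le p\Big(\frac1{2\xi}-1\Big)\Ek A^2+o(1)\le o(1). \]

Suppose instead that $c\ge2$ and $\av{q_t-S_t}\to0$. If $\rho_t>0$, then $S_t\le1-\rho_t$. So the second inequality of Lemma~\ref{lem:constraint} gives, for every $t$,
\[ \rho_t(1-\rho_t)P_t\ge\rho_t(2\pi_t-p)-o(1). \]
By concavity, the epoch mean of $\rho_t(1-\rho_t)$ is at most $\bar\rho_t(1-\bar\rho_t)$. By \eqref{eq:ell},
\[ \rho_t=(1-S_t)-(q_t-S_t)+(\ell_{t+1}-\ell_t), \]
so $\av{|\bar\rho_t-\alpha_t|}=o(1)$. Using \eqref{eq:slow}, \eqref{eq:lower} and Lemma~\ref{lem:laws}(i), we obtain
\[ \av{\alpha_t(1-\alpha_t)P_t}\ge\av{\alpha_t(2\pi_t-p)}-o(1)=\Ek[\,pA+2G\,]-o(1). \]
Comparing with \eqref{eq:upper} gives $\Ek\Gamma\le\Ek[\Lambda-G-pA^2]+o(1)$. This is at most $o(1)$, because $\Lambda\le G$.
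\end{proof}

The next lemma completes the proof of parts (a) and (c) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:finish}
A patient sequence with $\av{P_t}\to p$ is competitive.
\end{lemma}
\begin{proof}
Since $\int_0^p(1-Y_t)=o(1)$, the hypothesis gives $\av{\|Y_t-\one_{[0,p)}\|_1}\to0$. Hence $\av{\sup_v|w_t(v)-\min\{v,p\}|}\to0$, and in particular $\av{|P_t-p|}\to0$.

\emph{Allocation.} The users served in slot $t$ have density $(1+(\delta r_{t-1}-r_t)/\lambda)f$. By Lemma~\ref{lem:laws}(i), its average tends to $f\one_{[p,h]}$ in $L^1$. This gives efficiency, and also $\av{S_t}\to1$.

\emph{Users.} We have $U_t(v)=v-w_t(v)+g_t(v)$ and $0\le g_t(v)\le g_t(h)$. So Lemma~\ref{lem:oneprice} gives the claim about $U_t$. It also gives $\av{R_t}=\av{S_tP_t}+o(1)\to p$.

\emph{Miners.} By \eqref{eq:guarantee} and Lemma~\ref{lem:env},
\begin{equation}\label{eq:sandwich}
c(p-b_t)^+-o(1)\le\Pi_t\le q_t(p-b_t)^++c\,|P_t-p| .
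\end{equation}
Thus $\av{|\Pi_t-c(p-b_t)^+|}\to0$ and $\av{(c-q_t)(p-b_t)^+}\to0$.

To bound the miners' share, fix $\gamma\in(0,c-1)$ and put $z_t=\eta^{-1}\ln(p/b_t)$, so that $z_{t+1}\le z_t+1-q_t$. Call slot $t$ \emph{exceptional} if $z_t>\gamma$ and $q_t<1+\gamma$. By the last limit, such slots have frequency $o(1)$. Let $\Psi_t=(z_t-1-\gamma)^+$, so $\Psi_1=0$. In an exceptional slot, $\Psi$ grows by at most $1$. In any other slot, $\Psi_{t+1}\le(\Psi_t-\gamma)^+$. Telescoping gives $\av{\min\{\Psi_t,\gamma\}}=o(1)$. Therefore $z_t\le1+2\gamma$ except with frequency $o(1)$. Since $\av{q_t}\le1+B/T$, inequality \eqref{eq:sandwich} gives
\[ \limsup\av{\Pi_t}\le\big(1-e^{-\eta(1+2\gamma)}\big)p . \]
Let $\gamma\to0$.
\end{proof}

\section{Existence and Impossibility Results}\label{sec:neg}

We first construct a competitive equilibrium, and then use it as the punishment that sustains a cartel. The profiles in this section ignore signals and announcements, and $o(1)$ is uniform over histories.

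A \emph{cutoff rule} specifies, after each history, a block size and an allocation that either serves exactly the values $v\ge k_t$ or serves nobody. The rule determines every $Y_t$ without reference to payments. We complete it to a profile by charging each served user $\int_0^{k_t}Y_t$.

This profile is admissible. Indeed, the eventual service probabilities satisfy $X_t=\delta X_{t+1}+x_tY_t$, and integrating shows that $\int_0^vX_t$ solves \eqref{eq:U} for these payments. So $w_t(v)=\int_0^vY_t$, and each plan posts the price $w_t(k_t)$.

\subsection{A Competitive Equilibrium}

Let $\comp$ be the cutoff rule that runs the full-block auction if $b_t<\pi_t$, and builds an empty block otherwise. If $b_t<\pi_t\le h$, then by \eqref{eq:thick} the pool has mass above $c$ for small $\lambda$. So $\comp$ is well defined, and it is stable.

\begin{proposition}\label{prop:comp}
After any history, if all later miners follow $\comp$, then no incentive compatible plan earns miner $t$ more than $c(\pi_t-b_t)^++o(1)$. The profile $\comp$ is an $o(1)$-equilibrium, and the patient sequences it generates are competitive.
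\end{proposition}
\begin{proof}
If $b_t>h$, no plan earns a positive profit, and the empty block is optimal. So let $b_t\le h$, and consider any plan in slot $t$. Later blocks are empty only when $b_s\ge p>\beta e^\eta$. So for $s>t$ we have $\rho_s=0$ and $S_s=1+\ell_{s+1}-\ell_s$, with $\ell_s\in[0,B]$.

Fix $u>p$, and write $n=n_t(u)$ and $d=d(u)$. Suppose that type $u$ is not served in slots $t+1,\dots,t+j$. Then all service in those slots goes to higher types, so \eqref{eq:pool} and \eqref{eq:abel} give
\begin{equation}\label{eq:clear}
0\le n_{t+j}(u)\le\delta^j(n+d)-d+\lambda B .
\end{equation}
If $d>\lambda B$, there is a largest such $j\ge0$, and
\[ 1-Y_t(u)=\delta^{j+1}\ge\delta\,\frac{d-\lambda B}{n+d}. \]
Hence $Y_t(u)\le\theta_t(u)+\lambda+\lambda(B+C)/d$, a bound which is trivial if $d\le\lambda B$. Integrating, and using $Y_t\le1$, we get $P_t\le\pi_t+o(1)$. So the plan earns at most $q_t(P_t-b_t)\le c(\pi_t-b_t)^++o(1)$. By Corollary~\ref{cor:dev}, the plan prescribed by $\comp$ attains this bound up to $o(1)$.

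On the path of $\comp$, apply \eqref{eq:clear} from the last slot in which type $u>p$ was served, or from time $0$. There $n=0$, so $n_t(u)\le\lambda B$ for all $t$. Thus $\pi_t=p+o(1)$ and $P_t=p+o(1)$, and Lemma~\ref{lem:finish} applies.
\end{proof}

\subsection{Cartels of One-Shot Miners}

Fix a price $k\in(p,h)$, with $Q$, $A$ and $G$ as in \eqref{eq:static}, and fix block sizes $q_t\in[Q,c]$. The \emph{cartel profile} is the following cutoff rule. As long as all earlier miners have done so, miner $t$ serves exactly the values $v\ge k$ in a block of size $q_t$. After any other history, play follows $\comp$.

On the path, values below $k$ are never served, so the price is $w_t(k)=k$ and $\Pi_t=Qk-b_tq_t$. For $v>p$, the backlog is $n_t(v)=(1-\delta^t)(D(v)-Q)^+$. Therefore $\pi_t\to p$ as $\lambda\to0$ for each fixed $t$, and for all $t$,
\[ \pi_t\le\pi^*:=p+G/A . \]
A miner who keeps the prescribed allocation and block size cannot charge anyone more than $k$, since every served user can imitate type $k$. Any other deviation is bounded by Proposition~\ref{prop:comp}. So the cartel profile is an $o(1)$-equilibrium if, for some constant $\gamma_0>0$ and all small $\lambda$,
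\begin{equation}\label{eq:cartel}
Qk-b_tq_t\ \ge\ c(\pi_t-b_t)^++\gamma_0\qquad\text{for every $t$ on the path.}
\end{equation}
As $\pi_t\ge p$, this condition implies that a cartel exists. For small $\lambda$, the miners on its path best-respond exactly, and the slack $\varepsilon$ is needed only after a deviation.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As $k\downarrow p$,
\[ Qk=p+(1-\xi)(k-p)+o(k-p),\qquad \pi^*=p+\tfrac12(k-p)+o(k-p). \]
Since $\xi<1/2$, we can fix $k>p$ with $Qk>\pi^*$. Choose an integer $N$ so large that $\gamma=\ln(\pi^*/p)/(\eta N)$ satisfies $1+\gamma\le c$ and $(1+\gamma)\pi^*<Qk$. Pad blocks to size $q_t=1+\gamma$ for $t\le N$, and to size $q_t=1$ afterwards.

The base fee rises from $p$ to $\pi^*$ in $N$ slots and then stays there. The left side of \eqref{eq:cartel} is always at least the positive constant $Qk-(1+\gamma)\pi^*$. The term $(\pi_t-b_t)^+$ is $o(1)$ for $t\le N$, because $N$ does not depend on $\lambda$. It is zero for $t>N$. So \eqref{eq:cartel} holds.
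\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $h=1$ and $D(v)=(1-v)/(1-p)$, which is regular. Then $\pi^*=(k+p)/2$. Fix $k\in(0,1-c/2)$, so that $k(1-k)>ck/2$. For small enough $p\in(0,k)$, we have $Qk>c\pi^*$. Take $q_t=Q$, so that no block is padded. Then $b_t\le p\le\pi_t$, and
\[ Qk-b_tQ-c(\pi_t-b_t)\ge Qk-c\pi^*>0.\qedhere \]
\end{proof}

Together with Proposition~\ref{prop:comp}, this completes the proof of Theorem~\ref{thm:main}.

\subsection{A Fixed Base Fee Always Admits a Cartel}

Finally, we show that the positive results depend on the update rule. Freezing the base fee, even at exactly the right price, destroys them.

\begin{proposition}\label{prop:fixed}
Suppose that $b_t=p$ after every history, and that the maximum block size is any $c>1$. Then for every demand curve as in Section~\ref{sec:prelims}, a cartel exists that never pads.
\end{proposition}
\begin{proof}
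Put $d^0(v)=c-D(v)$, which is at least $c-1$ for $v\ge p$. Define $\pi^0_t$ by \eqref{eq:pi} with $d^0$ in place of $d$. Let $\sigma^0$ be the cutoff rule that serves the highest users with value at least $p$, up to mass $c$.

Consider any plan in slot $t$, followed by $\sigma^0$. Then $Y_t=1$ below $p$. By \eqref{eq:pool}, a type $u>p$ is served in the first slot $t+j$, with $j\ge1$, for which $\delta^j(n_t(u)+d^0(u))\le d^0(u)$. So
\[ Y_t(u)=\frac{n_t(u)}{n_t(u)+d^0(u)}+O(\lambda),\qquad P_t=\pi^0_t+O(\lambda). \]
No plan therefore earns more than $c(\pi^0_t-p)+O(\lambda)$. The plan prescribed by $\sigma^0$ leaves no backlog above its cutoff, so its price is also $\pi_t^0+O(\lambda)$. Either it fills the block, or it leaves $n_t(p)=0$, in which case $\pi^0_t=p+O(\lambda)$. In both cases it attains the bound up to $O(\lambda)$. Thus $\sigma^0$ is an $O(\lambda)$-equilibrium.

Now use the cartel profile with price $k$, block size $Q$, and punishment $\sigma^0$. On the path, each miner earns $Q(k-p)$, while $c(\pi^0_t-p)\le cA(k-p)/(c-1)$. For a fixed $k$ close enough to $p$, we have $Q>cA/(c-1)$. So for small $\lambda$, no deviation from the path is profitable.
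\end{proof}

\section{Conclusion}

In the patient limit of our model, EIP-1559 resists off-chain influence exactly when the elasticity of demand is at least one half. It does so without cryptography, and with no knowledge of demand beyond a low enough floor. The protection comes from two features that a one-block analysis omits. The update rule stops future miners from flooding the market, and the spare room in each block lets the current miner profit from any markup. With a maximum block size of twice the target, the only remaining cartels are those that pay to pad their blocks.

Several questions remain. Our positive results cover exact equilibria, but we prove existence only for $o(1)$-equilibria. The results are limits, and our bounds are informative only when users' lifetimes are long compared with $B$. We do not treat the linear update rule, whose average block size can exceed the target \cite{LRMP23}. Nor do we treat finite populations, changing demand, long-lived miners, or a mix of patient users and impatient arbitrageurs.

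Which side of the threshold a given chain lies on is an empirical question; see \cite{AM26} for work on estimating elasticities. Lastly, the cartel in Theorem~\ref{thm:main}(b) relies on later miners noticing when padding is replaced by paying users. It would be valuable to know whether noisy monitoring rules out padding, and so extends the guarantee of part (c) to all equilibria.

\end{document}
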